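# The Price of Privacy in Federated Q-Learning: Minimax Rates and a Strict Blessing of Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated reinforcement learning is meant for agents that will not disclose their data, yet its standard guarantees let the server read every local Q-table. We determine what it costs to protect each agent's entire dataset by differential privacy. For a tabular Markov decision process with effective horizon $H$ and an untrusted server, the minimax error of learning the optimal Q-function, or an optimal policy, is $\sqrt{H^3/N_{\sf loc}}$ up to logarithmic factors. Here $N_{\sf loc}$ is the value of an explicit max-min problem that divides each agent's privacy budget among the state-action pairs it covers. The result holds for each coverage profile separately, once enough agents participate, and the lower bound applies to all interactive protocols. When no agent expects more than one sample per pair, no participation condition is needed.

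Linear speedup therefore survives, but average coverage no longer determines the rate. With the pooled data held fixed, making the agents more alike never helps, and it can multiply the sample complexity by the number of state-action pairs. With a trusted server, the same algorithm has a regime of quadratic speedup. Its error is then optimal for worst-case behavior policies, and optimal up to the square root of the number of actions for every profile.

**Keywords:** federated Q-learning, differential privacy, minimax sample complexity, collective coverage, heterogeneity

## 1 Introduction

In federated reinforcement learning (RL), $K$ agents collect data from a common environment and learn a policy with the help of a server. A principal reason for keeping the data local is that they describe patients, customers or devices. Locality alone protects nothing, because a local Q-table reveals where its owner has been and what happened there. A theory of federated RL should therefore say how much of the benefit of collaboration remains when the messages must conceal the data.

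### 1.1 Federated Q-learning and privacy: prior art and limitations

Consider a discounted Markov decision process (MDP) with $S$ states, $A$ actions and effective horizon $H=1/(1-\gamma)$. Improving on Khodadadian et al. (2022), Woo, Joshi and Chi (2023) showed that federated Q-learning reaches accuracy $\varepsilon$ with

$$\widetilde O\Big(\frac{H^5}{K\mu_{\sf avg}\varepsilon^2}\Big),\qquad \mu_{\sf avg}=\min_{s,a}\frac1K\sum_{k=1}^K\mu_k(s,a),$$

samples per agent, where $\mu_k$ is the occupancy distribution of agent $k$. Only collective coverage is needed, which they call the blessing of heterogeneity. For synchronous sampling, Salgia and Chi (2024) obtained the optimal power $H^3$. These results give no privacy guarantee, and they leave two questions open.

- *The cost of privacy.* Dynamic programming consults the data about $H$ times, and every consultation uses privacy budget. Releasing a noisy model once avoids this, but then each backup collects noise from $S$ entries. *What is the optimal sample complexity, and is either loss necessary?*
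- *The value of heterogeneity.* The bound above is unchanged if every $\mu_k$ is replaced by the average. Heterogeneity is tolerated, but for given pooled data it gains nothing. *Can heterogeneous agents learn strictly faster than identical agents with the same pooled data?*

### 1.2 Summary of our contributions

We require $\rho$-zero-concentrated differential privacy with respect to the whole dataset of any one agent. Table 1 compares the resulting rates.

- *An algorithm with neither loss.* PrivFedQ attains error $\widetilde O(\sqrt{H^3/N})$ for both the Q-function and the policy, where $N$ is an effective sample size determined by the coverage profile (Theorem 1). Up to logarithms, a whole run of value iteration costs as much privacy as one backup.
- *A matching lower bound for each profile.* With an untrusted server, no interactive protocol does better (Theorem 2). For large local datasets, $\mu_{\sf avg}$ is replaced by $\rho\mu_{\sf priv}$, where
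$$\mu_{\sf priv}=\max_{\lambda_1,\dots,\lambda_K}\ \min_{s,a}\ \frac1K\sum_{k=1}^K\lambda_k(s,a)\,\mu_k(s,a)\tag{1}$$
and each $\lambda_k$ is a probability distribution on state-action pairs.
- *A strict blessing of heterogeneity.* Mixing the agents' sampling distributions never increases the effective sample size (Proposition 1), and it can reduce it by a factor of $SA$.
- *The effect of trust.* With a trusted server, privacy is free for large local datasets once $K\gtrsim1/(\rho\mu_{\sf avg})$. Below this threshold the speedup is quadratic. Theorem 3 gives the corresponding lower bound.

| Reference | Privacy | Coverage | Samples per agent |
|---|---|---|---|
| Woo et al. (2023) | none | collective | $\dfrac{H^5}{K\mu_{\sf avg}\varepsilon^2}$ |
| Salgia and Chi (2024) | none | synchronous | $\dfrac{SAH^3}{K\varepsilon^2}$ |
| Theorems 1 and 2 | untrusted server | collective | $\dfrac{H^3}{K\rho\mu_{\sf priv}\varepsilon^2}$ |
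| Theorems 1 and 3 | trusted server | collective | $\dfrac{H^3}{K\mu_{\sf avg}\varepsilon^2}\Big(1+\dfrac1{K\rho\mu_{\sf avg}}\Big)$ |

*Table 1. Rates for large local datasets, omitting logarithms and burn-in costs. Our upper bounds require the participation condition (7). Our lower bounds are stated for independent samples.*

### 1.3 Related work

**Private RL.** Private policy evaluation was studied by Balle et al. (2016), online control by Vietri et al. (2020), Garcelon et al. (2021) and Qiao and Wang (2023a), and offline control by Qiao and Wang (2023b). The tabular control algorithms in these papers perturb transition counts. To our knowledge, their privacy terms have no lower bounds that match in both the state space and the horizon. Closest in setting is arXiv:2612.08804, which shows that under local privacy, clients without target coverage dilute federated offline learning by adding noise.

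**Sample-optimal dynamic programming.** The non-private rate and the total-variance argument are due to Azar et al. (2013). We use the monotone underestimates of Sidford et al. (2018) and the truncated updates of Jin et al. (2024). Sample-optimal model-free methods without privacy are also developed by Zurek and Chen (2026) and in arXiv:2612.20059. We claim no new non-private rate.

**Tools from private estimation.** The algorithm adapts the following ideas.

- Tree aggregation (Dwork et al., 2010; Chan et al., 2011).
- Iterative recentering (Biswas et al., 2020) and user-level concentration (Levy et al., 2021).
- Individual privacy filters (Feldman and Zrnic, 2021).
- Generalization through noise (Dwork et al., 2015; Bassily and Freund, 2016).

The lower bounds build on hide-and-seek arguments (Shamir, 2014), chi-square contraction (Acharya et al., 2020), the product structure of transcripts (Braverman et al., 2016), and score attacks (Cai et al., 2023). The main new steps are a variance bound for the increments of noisy value iteration and the extraction of a feasible budget allocation from an arbitrary accurate protocol.

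**Notation.** The letters $c,C$, with or without subscripts, denote positive universal constants. The symbols $\widetilde O$, $\gtrsim$ and $\asymp$ hide logarithms. Operations on vectors are entrywise, and $\|\cdot\|$ is the Euclidean norm.

## 2 Model and background

**Markov decision process.** Let $\mathcal X=\mathcal S\times\mathcal A$, with elements $x=(s,a)$. The reward $r:\mathcal X\to[0,1]$ and the discount factor $\gamma\in[1/2,1)$ are known. The next-state distributions $P_x$ are unknown. For $f:\mathcal S\to\mathbb R$, write $P_xf$ and $\operatorname{Var}_x(f)$ for its mean and variance under $P_x$.

**Value functions.** The value $V^\pi$ of a stationary policy is its expected discounted reward. The optimal functions satisfy
$$Q^\star(x)=r(x)+\gamma P_xV^\star,\qquad V^\star(s)=\max_aQ^\star(s,a).$$
All values lie in $[0,H]$.

**Privacy.** A random object $Z$ computed from the agents' datasets is *$\rho$-private* if replacing any one dataset by any other changes its law by at most $\alpha\rho$ in Rényi divergence of order $\alpha$, for all $\alpha>1$. This is agent-level zero-concentrated differential privacy (Bun and Steinke, 2016). Throughout, $\rho\in(0,1]$.

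## 3 Private federated Q-learning: algorithm and theory

### 3.1 Problem setting

**Data.** A *coverage profile* is a public array of real numbers $n_k(x)\ge0$. Independently for each $k$ and $x$, agent $k$ holds a multiset $\mathcal D_k(x)$ of $\mathrm{Poisson}(n_k(x))$ independent draws from $P_x$. An agent with about $T$ samples from $\mu_k$ has $n_k=T\mu_k$. Set
$$\bar n=\max\{1,\max_{k,x}n_k(x)\}.$$
Corollary 1 treats Markovian trajectories.

**Untrusted server.** A protocol may have any finite number of rounds. An agent's messages depend on its own data, its own randomness and the earlier messages. The whole transcript, including the server's randomness, must be $\rho$-private. The output is a function of the transcript.

**Trusted server.** Only the output must be $\rho$-private. Our algorithm uses this trust only to add vectors, as in secure aggregation.

**Key parameters.** Call weights $w_k(x)\ge0$ *feasible* if

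$$\sum_xn_k(x)w_k(x)^2+H\max_xw_k(x)^2\le\rho\qquad\text{for every }k.\tag{2}$$

The first term accounts for the typical fluctuation of an agent's statistics. The second accounts for a single rare transition. Define

$$N_{\sf loc}=\max_{w\text{ feasible}}\min_x\sum_kn_k(x)^2w_k(x)^2,\tag{3}$$

$$N_{\sf cen}=\max_{w\text{ feasible}}\min_x\frac{\big(\sum_kn_k(x)w_k(x)\big)^2}{1+\sum_kn_k(x)w_k(x)^2}.\tag{4}$$

Problem (3) is a linear program in $w^2$. Both values are at most $N_0=\min_x\sum_kn_k(x)$, the effective sample size without privacy.

### 3.2 Algorithm description

Let $N=N_{\sf loc}$ for an untrusted server and $N=N_{\sf cen}$ for a trusted one, and let $w$ attain the maximum. Given $\delta\in(0,1)$, put $L=\lceil\log(8KSAH\bar n/\delta)\rceil$. Let $\tau$ be the power of two in $[HL,2HL)$, and set

$$\kappa=\sqrt{\tau\bar n},\qquad\theta=c_\theta/L^2,\qquad\xi=C_\xi L^{5/2}/\sqrt N.$$

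**Private queries.** The operation $\mathrm{Ask}(\varphi)$ takes $\varphi:\mathcal X\times\mathcal S\to\mathbb R$ and estimates $P_x\varphi(x,\cdot)$ for all $x$.

1. *Local statistics.* Agent $k$ computes
$$U_k(x)=\sum_{s'\in\mathcal D_k(x)}\varphi(x,s'),\qquad u_k=\theta w_kU_k.$$
It keeps the total of $\|u_k\|^2$ over all queries, including the current one. Once this total exceeds $\rho/2$, the agent is *muted* and uses $u_k=0$ from then on.

2. *Noisy averaging.* An untrusted server receives $y_k=u_k+\mathcal N(0,I)$ from every agent. A trusted server forms $y=\sum_ku_k+\mathcal N(0,I)$. The respective answers are
$$Y=\frac{\sum_kn_kw_ky_k}{\theta\sum_kn_k^2w_k^2}\qquad\text{and}\qquad Y=\frac{y}{\theta\sum_kn_kw_k}.$$
The Gaussian noise in each entry has variance at most $1/(\theta^2N)$. The server adds independent Gaussian noise to make it exactly this value.

**Value iteration.** The algorithm lets each value grow by at most one per iteration. It estimates $PV_t$ as a sum of increments over dyadic time intervals. The noise at a pair is scaled to the variance accumulated there so far.

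Below, $m,v,e,\sigma,\Lambda_t,M_t$ are vectors indexed by $x$. Inside a query, $\Delta_t$ is evaluated at the next state $s'$. The bracket $[\cdot]_h$ clips to $[0,h]$.

> **Algorithm 1 (PrivFedQ).** Set $V_0=0$, $Q_0=r$, $M_0=0$ and $\Lambda_0=\tau$. For $t=1,\dots,\tau$:
>
> 1. *Update the values.* Set $V_t(s)=\min\{V_{t-1}(s)+1,\ \max_aQ_{t-1}(s,a)\}$. Let $h=h_t$ be the largest power of two dividing $t$, and let $\Delta_t=V_t-V_{t-h}$.
> 2. *Estimate the scale.* Start from $m=0$ and $v=h^2$, and repeat the following two updates $L$ times:
> $$m\leftarrow\Big[m+\kappa\sqrt v\,\mathrm{Ask}\Big(\frac{\Delta_t-m}{\kappa\sqrt v}\Big)\Big]_h,\qquad v\leftarrow\max\Big\{h,\ \frac v{16}+\kappa v\,\mathrm{Ask}\Big(\frac{(\Delta_t-m)^2}{\kappa v}\Big)\Big\}.$$
> 3. *Refine the mean.* Set $\Lambda_t=\Lambda_{t-1}+v$ and $e=\sqrt v$, and repeat $L$ times:
> $$\sigma\leftarrow\max\{\sqrt{\Lambda_t},\kappa e\},\qquad m\leftarrow\Big[m+\sigma\,\mathrm{Ask}\Big(\frac{\Delta_t-m}{\sigma}\Big)\Big]_h,\qquad e\leftarrow\xi\sigma.$$
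> 4. *Update the Q-function.* Set $M_t=M_{t-h}+m-e$ and $Q_t=\max\{Q_{t-1},\ r+\gamma M_t\}$.
>
> Return $\widehat Q=\min\{Q_\tau,H\}$ and a policy $\widehat\pi$ that is greedy for $Q_\tau$.

There are $3L\tau=O(HL^2)$ rounds, and every message consists of $O(SA)$ real numbers. All queries use the same data.

### 3.3 Performance guarantee

**Theorem 1 (PrivFedQ).** *In either trust model, PrivFedQ is $\rho$-private. With probability at least $1-\delta$,*

$$\|\widehat Q-Q^\star\|_\infty\le CL^5\sqrt{H^3/N},\tag{5}$$

$$\|V^\star-V^{\widehat\pi}\|_\infty\le CL^5\sqrt{H^3/N},\tag{6}$$

*provided that*

$$N\ge C_0L^6H\bar n.\tag{7}$$

Privacy holds for arbitrary datasets. The sampling model is used only for accuracy.

**Corollary 1 (Markovian trajectories).** *Suppose agent $k$ observes $T$ transitions under its own stationary behavior policy. Assume its state-action chain is uniformly ergodic with mixing time at most $t_{\sf mix}$, and its stationary distribution is entrywise at least a public vector $\mu_k\ge0$. Let $\mu_0$ and $\mu_{\max}$ be the smallest positive entry and the largest entry of these vectors. Define $L$ using the profile $n_k=T\mu_k/4$. If*

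$$T\ge\frac{CL(t_{\sf mix}+H)}{\mu_0}\qquad\text{and}\qquad K\ge\frac{CL^6H\mu_{\max}}{\rho\mu_{\sf priv}},$$

*then a $\rho$-private protocol with an untrusted server satisfies (5) and (6) with $N=\rho KT\mu_{\sf priv}/8$, with probability at least $1-2\delta$.*

The mixing time thus enters only through the burn-in.

### 3.4 Optimality with an untrusted server

**Theorem 2 (Lower bound for interactive protocols).** *Let $S\ge2$ and $H\ge4$. For every coverage profile and every $\rho$-private protocol with an untrusted server, there is an MDP on which*

$$\mathbb E\|\widehat Q-Q^\star\|_\infty\ge c\sqrt{\frac{H^3}{\max\{N_{\sf loc},H,\bar n\}}}.$$

*If $A\ge2$, the same bound holds for $\mathbb E\|V^\star-V^{\widehat\pi}\|_\infty$ for every such protocol that outputs a stationary policy.*

**The minimax rate.** Apply Theorem 1 with $\delta=1/(2K\bar n)$. Under (7), the minimax expected error is $\asymp\sqrt{H^3/N_{\sf loc}}$. If $\bar n=1$, then (7) fails only when this expression is already of order $H$, up to logarithms. In that case the minimax error is

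$$\asymp\min\big\{H,\sqrt{H^3/N_{\sf loc}}\big\}$$

for all $K$ and all $\rho\le1$.

**The blessing of heterogeneity.** A doubly stochastic mixture of the agents' profiles makes the agents more alike and leaves the pooled profile unchanged.

**Proposition 1.** *Let $W$ be doubly stochastic and let $n'_j=\sum_kW_{jk}n_k$. Then $N_{\sf loc}(n')\le N_{\sf loc}(n)$ and $N_{\sf cen}(n')\ge N_{\sf cen}(n)/2$.*

The first inequality can be far from equality. Call a profile *$m$-balanced* if each agent spreads $T$ expected samples evenly over $m$ pairs, and all pairs are covered by equally many agents. Then $N_0=KT/(SA)$ for every $m$, whereas

$$N_{\sf loc}=N_0\cdot\frac\rho m\cdot\frac T{T+H}.\tag{8}$$

The weights $w^2=\rho/(T+H)$ attain this value. For the converse, average (3) over $x$ and note that (2) forces $\sum_xn_kw_k^2\le\rho T/(T+H)$.

Subject to (7), the total number of samples needed is therefore

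$$KT\asymp\frac{SAH^3}{\varepsilon^2}\cdot\frac m\rho\cdot\Big(1+\frac HT\Big).$$

Identical agents ($m=SA$) need $SA$ times as many samples as fully specialized agents ($m=1$). When each agent holds $O(1)$ samples, the optimal power of the horizon rises from three to four.

**The participation condition.** For an $m$-balanced profile with $T\ge\max\{m,H\}$, condition (7) reads $K\gtrsim HSA/\rho$. Apart from logarithms, it does not depend on the target accuracy. We have not determined the minimax rate below this threshold.

### 3.5 Optimality with a trusted server

For a deterministic policy $\pi$, define $N_{\sf cen}(\pi)$ by restricting the minimum in (4) to the pairs $(s,\pi(s))$.

**Theorem 3 (Lower bound with a trusted server).** *Let $S\ge2$ and $H\ge4$. For every coverage profile, every deterministic $\pi$ and every $\rho$-private estimator, there is an MDP on which*

$$\mathbb E\|\widehat Q-Q^\star\|_\infty\ge c\sqrt{\frac{H^3}{\max\{N_{\sf cen}(\pi),H\}}}.$$

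**Tightness.** Combine optimal weights for the $A$ constant policies and divide them by $\sqrt A$. This shows that $\min_\pi N_{\sf cen}(\pi)\le AN_{\sf cen}$. Under (7), PrivFedQ is therefore within $\widetilde O(\sqrt A)$ of the minimax error for every profile.

**Quadratic speedup.** Let $n_k=T\mu_k$ for probability distributions $\mu_k$. The constant weights $w^2=\rho/(T+H)$ give

$$\frac1{N_{\sf cen}}\le\frac1{N_0}+\frac{T+H}{\rho N_0^2},\qquad N_0=KT\mu_{\sf avg}.$$

Subject to (7), it suffices to have

$$T\gtrsim\frac{H^3}{K\mu_{\sf avg}\varepsilon^2}+\frac{H^3}{K^2\mu_{\sf avg}^2\rho\varepsilon^2}+\frac{H^2}{K\mu_{\sf avg}\sqrt\rho\,\varepsilon}.$$

All three terms are necessary. Split the agents into $A$ equal teams, where team $a$ samples action $a$ uniformly over the states. For a constant policy $\pi$, averaging over states and applying Cauchy–Schwarz gives $N_{\sf cen}(\pi)\le\min\{N_0,\rho N_0^2/(T+H)\}$. Theorem 3 then matches the upper bound with no loss in $A$.

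## 4 Analysis outline

This section proves the three theorems from four lemmas, which are proved in the appendices.

### 4.1 Basic facts

The sequence $Q_t$ is nondecreasing and $Q_0\ge0$. Hence, whatever the answers are,

$$0\le V_t-V_{t-1}\le1,\qquad0\le\Delta_t\le h_t.$$

Counting the multiples of each power of two gives

$$\sum_{t\le\tau}h_t\le C\tau L,\qquad\sum_{t\le\tau}h_t^2\le2\tau^2.\tag{9}$$

Condition (7) ensures that $\xi\kappa\le1/16$. Also $N\le K\bar n\le e^L$.

While no agent is muted, both trust models produce answers of the form

$$Y(x)=\sum_ka_k(x)U_k(x)+\mathcal N\big(0,1/(\theta^2N)\big).$$

The coefficients are $a_k=n_kw_k^2/\sum_jn_j^2w_j^2$ for an untrusted server and $a_k=w_k/\sum_jn_jw_j$ for a trusted one. Since $n_kw_k^2\le1$ and $w_k^2\le1/H$, in both cases

$$\sum_ka_kn_k=1,\qquad\sum_ka_k^2n_k\le\frac1N,\qquad a_k\le\frac1{\sqrt{HN}}.\tag{10}$$

### 4.2 Proof outline of Theorem 1

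**Step 1: reusing the data.** For queries $\varphi_1,\dots,\varphi_i$, write $\Phi(x,s')=(\varphi_j(x,s'))_{j\le i}$. Let $\Gamma=C_\Gamma L^2$. Call the sequence *admissible* if, for every $x$,

$$P_x\|\Phi\|^2\le\Gamma,\qquad\bar n\|P_x\Phi\|^2\le\Gamma,\qquad\max_{s'}\|\Phi(x,s')\|^2\le H\Gamma.\tag{11}$$

**Lemma 1.** *Let $3L\tau$ queries be chosen adaptively from the earlier answers. The interaction is $\rho$-private. With probability at least $1-\delta$, for every $i$ such that $\varphi_1,\dots,\varphi_i$ is admissible, the $i$-th answer satisfies $|Y_i(x)-P_x\varphi_i|\le\xi$ for all $x$.*

**Step 2: estimating the increments.**

**Lemma 2.** *On the event of Lemma 1, all queries of Algorithm 1 are admissible. At the end of iteration $t$, for every $x$,*

$$|m(x)-P_x\Delta_t|\le e(x)\le\xi\sqrt{\Lambda_t(x)},\qquad\Lambda_t(x)-\Lambda_{t-1}(x)\le2h_t+2\operatorname{Var}_x(\Delta_t).$$

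The rest of the argument is deterministic on this event. The vector $M_t$ is a sum of at most $1+\log_2\tau$ underestimates of terms $P\Delta_{t'}$, and these increments add up to $V_t$. Therefore

$$PV_t-b\le M_t\le PV_t\quad\text{for all }t,\qquad b:=2(1+\log_2\tau)\,\xi\sqrt{\Lambda_\tau}.\tag{12}$$

The error bound $b$ does not depend on $t$, which is essential in Step 3.

Since $V_t$ is nondecreasing, (12) gives $Q_t\le r+\gamma PV_t$. In particular,
$$V_\tau(s)\le Q_\tau(s,\widehat\pi(s))\le r(s,\widehat\pi(s))+\gamma P_{s,\widehat\pi(s)}V_\tau.$$
Iterating this inequality yields

$$0\le V_t\le V_\tau\le V^{\widehat\pi}\le V^\star,\qquad0\le Q_\tau\le Q^\star.\tag{13}$$

**Step 3: bounding the accumulated variance.** Fix a deterministic optimal policy, and let a subscript $\star$ restrict a quantity to its pairs. Define

$$G=(I-\gamma P_\star)^{-1},\qquad\beta=\|Gb_\star\|_\infty,\qquad R_t=r_\star+\gamma P_\star V_t-V_t.$$

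The matrix $G$ is nonnegative with row sums $H$.

We claim that $R_t\le1+b_\star$ for all $t$. This holds at $t=0$. If $V_{t+1}(s)=V_t(s)+1$, then $R_{t+1}(s)\le R_t(s)$, because no value grows by more than one. Otherwise $V_{t+1}(s)\ge(r_\star+\gamma P_\star V_t-b_\star)(s)$, so $R_{t+1}(s)\le1+b_\star(s)$. This proves the claim.

By (13), $GR_t=V^\star-V_t\ge0$. Writing $|R_t|=2(R_t)_+-R_t$, we obtain

$$G|R_t|\le2(H+\beta).\tag{14}$$

Now let $\Delta=\Delta_t$ and $h=h_t$. We have $\Delta-\gamma P_\star\Delta=R_{t-h}-R_t$ and $0\le\Delta\le h$. Thus

$$\begin{aligned}\gamma^2\operatorname{Var}_\star(\Delta)&\le\gamma P_\star\Delta^2-\Delta^2+\big(\Delta^2-(\gamma P_\star\Delta)^2\big)\\&\le-(I-\gamma P_\star)\Delta^2+2h|R_t-R_{t-h}|.\end{aligned}$$

Multiply by $G$, and use (14) and $\gamma\ge1/2$:

$$G\operatorname{Var}_\star(\Delta_t)\le32\,h_t(H+\beta).\tag{15}$$

This is linear in $h_t$, whereas the trivial bound is $Hh_t^2$. Summing with Lemma 2 and (9) gives $G(\Lambda_\tau)_\star\le CHL^2(H+\beta)$.

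**Step 4: solving for the error.** By Cauchy–Schwarz, $G\sqrt f\le\sqrt{H\,Gf}$ for $f\ge0$. The definition of $b$ then gives

$$\beta\le\zeta\sqrt{H(H+\beta)},\qquad\zeta:=CL^2\xi\sqrt H.$$

If $\zeta>1$, then (13) bounds both errors by $H\le\zeta H$. If $\zeta\le1$, the inequality implies $\beta\le2\zeta H$.

Put $V^-=V^\star-Gb_\star$, so that $V^-=r_\star-b_\star+\gamma P_\star V^-$. The iterates satisfy

$$V_{t+1}\ge\min\{V_t+1,\ r_\star-b_\star+\gamma P_\star V_t\}.$$

Since $\gamma^tH-1\le\gamma^{t+1}H$, induction gives $V^--V_t\le\gamma^tH$. Hence

$$V^\star-V^{\widehat\pi}\le V^\star-V_\tau\le\beta+He^{-L}\le C\zeta H.$$

Finally, Lemma 2 and (9) give $\Lambda_\tau\le7\tau^2$, so $b\le CL^2\xi H\le C\zeta H$. Therefore

$$0\le Q^\star-Q_\tau\le\gamma P(V^\star-V_\tau)+b\le C\zeta H.$$

As $\zeta H\le CL^{9/2}\sqrt{H^3/N}$, the theorem follows. ∎

### 4.3 Proof outline of Theorem 2

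We show that a protocol that is too accurate would produce feasible weights that beat the maximum in (3).

**Step 1: a family of MDPs.** Choose a state $o$. It has reward $0$, and all other states have reward $1$. From $o$, every action moves to a uniformly random other state with probability $1/(2H)$, and otherwise stays. From $s\ne o$, action $a$ moves to $o$ with probability $p(s,a)\in[1/H,2/H]$, and otherwise stays. Write
$$p^\star(s)=\min_ap(s,a),\qquad p^\pi(s)=\sum_a\pi(a|s)p(s,a).$$

**Lemma 3.** *Any $\widehat Q$ determines estimates with $|\widehat p(s)-p^\star(s)|\le C\|\widehat Q-Q^\star\|_\infty/H^2$ for all $s\neq o$. Every stationary policy satisfies $V^\star(s)-V^\pi(s)\ge H^2(p^\pi(s)-p^\star(s))/24$.*

**Step 2: turning information into weights.** The next lemma holds in both trust models.

**Lemma 4.** *Fix an MDP, an agent $k$, a number $\eta>0$ and a $\rho$-private object $Z$. Let $f_{k,x}$ be mean-zero, pairwise orthogonal functions of $\mathcal D_k$ such that*

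$$\mathbb Ef_{k,x}^2\le4n_k(x)H\eta^2,\qquad\mathbb E|f_{k,x}|\le2n_k(x)\eta.$$

*Put $I_k(x)=\mathbb E\big(\mathbb E[f_{k,x}\mid Z]\big)^2$. Then the weights*

$$w_k(x)^2=\frac{I_k(x)}{56\,n_k(x)^2H\eta^2}$$

*satisfy (2), where $w_k(x)=0$ if $n_k(x)=0$.*

**Step 3: testing each pair.** Let $\bar N=\max\{N_{\sf loc},H,\bar n\}$ and $\eta=c_1/\sqrt{H\bar N}$, with $c_1$ small. Suppose the expected error is at most $c_2H^2\eta$ on every MDP, with $c_2$ small.

The null MDP has $p\equiv p_0=3/(2H)$. For $x=(s,a)$ with $s\ne o$, the alternative changes only $p(x)$, to $p_0\pm\eta$. We choose the sign so that the two transcript laws are at total variation distance at least $0.4$.

- For Q-estimation, choose the minus sign. By Lemma 3 and Markov's inequality, $\widehat p(s)$ identifies the hypothesis with probability at least $0.9$.
- For policy learning, choose the minus sign if the null expectation of $\widehat\pi(a|s)$ is at most $1/2$, and the plus sign otherwise. By Lemma 3, its expectation under the alternative is at least $0.9$ or at most $0.1$, respectively.

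All expectations below are under the null. Let $1+f_{k,x}$ be the likelihood ratio of $\mathcal D_k$ under alternative $x$. It depends only on $\mathcal D_k(x)$, so these functions are independent and have mean zero.

One sample has chi-square divergence $\chi=\eta^2/(p_0(1-p_0))\le2H\eta^2$. Since $\bar n\chi\le1$,

$$\mathbb Ef_{k,x}^2=e^{n_k(x)\chi}-1\le4n_k(x)H\eta^2.$$

Coupling the samples one by one gives $\mathbb E|f_{k,x}|\le2n_k(x)\eta$. Lemma 4 therefore applies, with $Z$ the transcript.

**Step 4: adding over agents.** Fix $x$ and put $F_k=\mathbb E[f_{k,x}\mid Z]$. The likelihood of a transcript is a product of factors, each involving the data of at most one agent. The datasets are thus conditionally independent given $Z$. It follows that the likelihood ratio of $Z$ is $\prod_k(1+F_k)$, and that $\mathbb E F_kF_j=\mathbb Ef_{k,x}f_{j,x}=0$ for $j\ne k$. Hence

$$\mathbb E\Big(\sum_kF_k\Big)^2=\mathbb E\sum_kF_k^2=\sum_kI_k(x).$$

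Suppose this quantity is at most $10^{-4}$. Then, with probability at least $0.95$, both $|\sum_kF_k|$ and $\sum_kF_k^2$ are at most $0.05$. On this event the likelihood ratio is at least $e^{-0.1}$, because $\log(1+y)\ge y-y^2$ for $y\ge-1/2$. The total variation distance is then at most $0.15$, contrary to Step 3.

So $\sum_kI_k(x)>10^{-4}$, and the weights of Lemma 4 satisfy

$$\sum_kn_k(x)^2w_k(x)^2\ge\frac{10^{-4}}{56H\eta^2}\qquad\text{for all pairs }x\text{ outside state }o.$$

Repeat the construction with another choice of $o$, and use the new weights at the one state left out. Dividing the combined weights by $\sqrt2$ restores feasibility. We obtain $N_{\sf loc}\ge10^{-4}\bar N/(112c_1^2)$, which is false for small $c_1$. ∎

### 4.4 Proof outline of Theorem 3

**Step 1: a prior.** Use the same family, with $\eta=c_1/\sqrt{H\max\{N_{\sf cen}(\pi),H\}}$. Set $p(s,a)=2/H$ for $a\ne\pi(s)$. For the pairs $x=(s,\pi(s))$ with $s\ne o$, draw $p(x)$ independently and uniformly from $[1/H,1/H+\eta]$.

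Suppose the expected error is at most $c_2H^2\eta$ on every MDP. Lemma 3 gives estimates $\widehat p(x)$, clipped to this interval, with $\mathbb E[\,|\widehat p(x)-p(x)|\mid p\,]\le\eta/4$ for all $p$.

**Step 2: correlation with the scores.** Define

$$f_{k,x}=\eta\sum_{s'\in\mathcal D_k(x)}\frac{\mathbf 1\{s'=o\}-p(x)}{p(x)(1-p(x))},\qquad q_k(x)=\frac1\eta\,\mathbb E\big[(\widehat p(x)-p(x))f_{k,x}\big].$$

The sum $\sum_kf_{k,x}/\eta$ is the score for $p(x)$. Integrating the derivative between the endpoints of the prior gives

$$\sum_kq_k(x)=\mathbb E\Big[\frac{\partial}{\partial p(x)}\mathbb E[\widehat p(x)\mid p]\Big]\ge\frac12.$$

The $f_{k,x}$ are orthogonal, and $\mathbb Ef_{k,x}^2\le2n_k(x)H\eta^2$. Since $|\widehat p-p|\le\eta$, Bessel's inequality gives

$$\sum_k\frac{q_k(x)^2}{n_k(x)H\eta^2}\le2.$$

**Step 3: the weights.** Given $p$, the functions $f_{k,x}$ satisfy the hypotheses of Lemma 4 with $Z=\widehat Q$. By Cauchy–Schwarz, $q_k(x)^2$ is at most the prior average of $I_k(x)$. Constraint (2) is convex and monotone in $w^2$, so the weights

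$$w_k(x)=\frac{|q_k(x)|}{n_k(x)\,\eta\sqrt{56H}}$$

are feasible. By Step 2, $\sum_kn_kw_k\ge1/(2\eta\sqrt{56H})$ and $\sum_kn_kw_k^2\le1$. The ratio in (4) is therefore at least $1/(448H\eta^2)$.

Covering state $o$ as before costs a factor of two. Thus $N_{\sf cen}(\pi)\ge1/(896H\eta^2)$, which is false for small $c_1$. ∎

## 5 Discussions

With an untrusted server, the sample complexity of private federated RL is governed by a max-min allocation of privacy budgets. Linear speedup persists, and specialization among the agents becomes a strict advantage. The results leave three gaps.

- *Few agents with large datasets.* Theorem 1 needs $N\gtrsim H\bar n$, while Theorem 2 takes its sharp form as soon as $N\ge\max\{H,\bar n\}$. We do not know whether the factor $H$ in (7) is necessary when $\bar n$ is large.
- *Trusted servers and many actions.* For general profiles, Theorems 1 and 3 differ by up to $\sqrt A$. A trusted server can select actions privately without releasing all their values, which may improve the upper bound.
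- *Unknown coverage and short trajectories.* The weights depend on a public profile, or on public lower bounds in Corollary 1. Adapting to unknown coverage is open, as is the exact rate for trajectories shorter than the burn-in.

## References

- Acharya, J., Canonne, C., and Tyagi, H. (2020). Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Trans. Inf. Theory*.
- Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- Balle, B., Gomrokchi, M., and Precup, D. (2016). Differentially private policy evaluation. *ICML*.
- Bassily, R. and Freund, Y. (2016). Typical stability. Preprint.
- Biswas, S., Dong, Y., Kamath, G., and Ullman, J. (2020). CoinPress: Practical private mean and covariance estimation. *NeurIPS*.
- Braverman, M., Garg, A., Ma, T., Nguyen, H., and Woodruff, D. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.
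- Bun, M. and Steinke, T. (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*.
- Cai, T. T., Wang, Y., and Zhang, L.ary (2023). Score attack: A lower bound technique for optimal differentially private learning. Preprint.
- Chan, T.-H. H., Shi, E., and Song, D. (2011). Private and continual release of statistics. *ACM TISSEC*.
- Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. *STOC*.
- Dwork, C., Naor, M., Pitassi, T., and Rothblum, G. (2010). Differential privacy under continual observation. *STOC*.
- *Effective participation under local privacy in federated offline reinforcement learning* (2026). arXiv:2612.08804.
- Feldman, V. and Zrnic, T. (2021). Individual privacy accounting via a Rényi filter. *NeurIPS*.
- Garcelon, E., Perchet, V., Pike-Burke, C., and Pirotta, M. (2021). Local differential privacy for regret minimization in reinforcement learning. *NeurIPS*.
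- Jin, Y., Karmarkar, I., Sidford, A., and Wang, J. (2024). Truncated variance reduced value iteration. *NeurIPS*.
- Khodadadian, S., Sharma, P., Joshi, G., and Maguluri, S. T. (2022). Federated reinforcement learning: Linear speedup under Markovian sampling. *ICML*.
- Levy, D., Sun, Z., Amin, K., Kale, S., Kulesza, A., Mohri, M., and Suresh, A. T. (2021). Learning with user-level privacy. *NeurIPS*.
- Li, G., Wei, Y., Chi, Y., Gu, Y., and Chen, Y. (2021). Sample complexity of asynchronous Q-learning: Sharper analysis and variance reduction. arXiv:2006.03041.
- *Optimal model-free sample complexity for time-homogeneous MDPs* (2026). arXiv:2612.20059.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- Qiao, D. and Wang, Y.-X. (2023a). Near-optimal differentially private reinforcement learning. *AISTATS*.
- Qiao, D. and Wang, Y.-X. (2023b). Offline reinforcement learning with differential privacy. *NeurIPS*.
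- Salgia, S. and Chi, Y. (2024). The sample-communication complexity trade-off in federated Q-learning. arXiv:2408.16981.
- Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*.
- Sidford, A., Wang, M., Wu, X., Yang, L., and Ye, Y. (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*.
- Vietri, G., Balle, B., Krishnamurthy, A., and Wu, Z. S. (2020). Private reinforcement learning with PAC and regret guarantees. *ICML*.
- Woo, J., Joshi, G., and Chi, Y. (2023). The blessing of heterogeneity in federated Q-learning: Linear speedup and beyond. arXiv:2305.10697.
- Zurek, M. and Chen, Y. (2026). Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786.

## A Preliminaries

**Fact 1 (Adaptive Gaussian shifts).** *Let $\mathbb P$ and $\mathbb Q$ be laws of a finite sequence of vectors, each conditionally Gaussian with identity covariance. Suppose that along every path, the squared distances between their conditional means sum to at most $B$. Then their Rényi divergence of order $\alpha$ is at most $\alpha B/2$. Moreover, $\mathbb P(E)\le\sqrt{e^B\mathbb Q(E)}$ for every event $E$.*

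*Proof.* Let $B_i$ be the partial sum and $\mathcal L_i$ the likelihood ratio after $i$ steps. A Gaussian integral shows that $\mathcal L_i^\alpha e^{-\alpha(\alpha-1)B_i/2}$ is a $\mathbb Q$-martingale of mean one. This gives the first claim. The second follows from the case $\alpha=2$ and Cauchy–Schwarz. ∎

**Fact 2 (Poisson sums).** *Take a Poisson process with finite intensity $\nu$ and a vector-valued function $F$ with $\|F\|\le b$ and $\int\|F\|^2d\nu\le b^2$. For $\ell\ge1$, the sum of $F$ over the points is within $4b\ell$ of $\int F\,d\nu$, with probability at least $1-2e^{-\ell}$.*

*Proof.* We use Bernstein's inequality in Hilbert space (Pinelis, 1994). For independent centered vectors of norm at most $b'$ and total second moment at most $v$, the norm of their sum exceeds $z$ with probability at most $2\exp(-z^2/(2v+2b'z/3))$. Apply it to binomial approximations of the process, with $b'=2b$ and $v=b^2$, and pass to the limit. ∎

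## B Proofs for the upper bound

### B.1 Proof of Lemma 1

**Privacy.** Fix any transcript. The vectors actually used by an agent have total squared norm at most $\rho/2$, whatever its dataset is. For two datasets, the squared differences therefore sum to at most $2\rho$. Fact 1 gives $\rho$-privacy of the individual messages in the untrusted model, and of the noisy sums in the trusted model. Everything else is post-processing.

**Reduction.** For the analysis only, replace the first query that would violate (11), and all later queries, by zero. This changes nothing before that query. We may thus assume that the whole sequence $\Phi$ is admissible along every path. Let $\ell=4L$, and choose $c_\theta$ so that $\theta=1/(8\ell\sqrt\Gamma)$.

**No agent is muted.** First fix a deterministic admissible $\Phi$. Stack the numbers $w_k(x)U_k(x)$ over all pairs and all queries. This vector is a Poisson sum. By (2) and (11), each of the following is at most $\rho\Gamma$:

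- its squared mean, $\sum_xw_k^2n_k^2\|P_x\Phi\|^2$;
- its integrated second moment, $\sum_xw_k^2n_kP_x\|\Phi\|^2$;
- the squared norm of the contribution of one sample.

By Fact 2, its norm is at most $5\ell\sqrt{\rho\Gamma}$, except with probability $2e^{-\ell}$. The agent's total is then at most $25\rho/64<\rho/2$.

For adaptive queries, compare the real run with a run in which agent $k$ uses the empty dataset. In that run $\Phi$ is independent of $\mathcal D_k$, so the preceding bound applies to the total computed from $\Phi$ and $\mathcal D_k$. Apply Fact 1 conditionally on the data, and average. In the real run, agent $k$ is muted with probability at most $\sqrt{2e^{2-\ell}}$.

**The sampling error is small.** Consider the run without muting, and fix $x$. Let
$$E_i=\sum_ka_k(x)U_k(x)-P_x\varphi_i$$
be the sampling error of query $i$ at this pair. For deterministic admissible $\Phi$, (10) and (11) allow us to apply Fact 2 with $b^2=\Gamma/N$. Except with probability $2e^{-\ell}$,

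$$\sum_iE_i^2\le16\ell^2\Gamma/N\le1/(\theta^2N).\tag{16}$$

For adaptive queries, compare two modifications of this run. Both leave the answer rule at the other pairs unchanged.

- In the first, the answer at $x$ omits $E_i$ from the first query at which the partial sum in (16) exceeds $1/(\theta^2N)$, and at all later queries. This does not change the probability that the bound is exceeded.
- In the second, the answer at $x$ always omits $E_i$. The queries are then independent of all samples at $x$, so (16) fails with probability at most $2e^{-\ell}$.

Given the data, the conditional means of these two runs differ by a total squared distance of at most one, in units of the noise variance. By Fact 1, the sum in (16) exceeds $1/(\theta^2N)$ in the run without muting with probability at most $\sqrt{2e^{1-\ell}}$.

**Conclusion.** Couple the runs with and without muting by using the same data and noise. A union bound over agents and pairs shows that, with probability at least $1-\delta/2$, the runs coincide and every sampling error is at most $1/(\theta\sqrt N)$. With probability at least $1-\delta/2$, all $3L\tau SA$ Gaussian errors are at most $C\sqrt L/(\theta\sqrt N)$. The total error is at most $\xi$ when $C_\xi$ is large. ∎

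### B.2 Proof of Lemma 2

Fix $x$ and suppress it. We argue by induction over the queries. We show that if all earlier answers are accurate to $\xi$, then the next query preserves admissibility. Lemma 1 then makes the next answer accurate. Write $\Delta=\Delta_t$ and $h=h_t$, and recall that $\xi\kappa\le1/16$.

**The scale loop.** We maintain
$$m\in[0,h],\qquad v\ge h,\qquad P(\Delta-m)^2\le v.$$
These hold initially. The updated mean $m'$ satisfies $|m'-P\Delta|\le\sqrt v/16$, since clipping cannot increase the error. Thus

$$P(\Delta-m')^2\le\operatorname{Var}(\Delta)+v/256\le2v.$$

The second query estimates this quantity to within $v/16$. Therefore

$$P(\Delta-m')^2\le v'\le h+\operatorname{Var}(\Delta)+v/4,$$

and the invariant is preserved. Since $4^{-L}\tau\le2/3$, after $L$ repetitions we have $v\le2h+2\operatorname{Var}(\Delta)\le3h^2$. By (9), $\Lambda_t\le7\tau^2$.

The first query of each repetition has $P\varphi^2\le1/\kappa^2$ and $\max\varphi^2\le h/\kappa^2$. The second is nonnegative, with $P\varphi\le2/\kappa$ and $\max\varphi\le h/\kappa$. It therefore has $P\varphi^2\le2h/\kappa^2$.

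**The refinement loop.** We maintain $|m-P\Delta|\le e$. This holds initially, and an accurate answer preserves it. Each repetition gives $e'\le\max\{\xi\sqrt{\Lambda_t},e/16\}$. The initial $e$ is at most $\sqrt{\Lambda_t}$, and $16^{-L}\le\xi$. Hence the final $e$ is at most $\xi\sqrt{\Lambda_t}$.

Each query in this loop satisfies

$$|P\varphi|\le\frac1\kappa,\qquad P\varphi^2\le\frac v{\Lambda_t}+\frac1{\kappa^2},\qquad\max\varphi^2\le\frac{h^2}\tau.$$

**Admissibility.** Since $\kappa^2=\tau\bar n$, every query of iteration $t$ has

$$\bar n(P\varphi)^2\le4/\tau,\qquad\max\varphi^2\le h_t^2/\tau.$$

Its second moment is at most $2h_t/\tau$, plus $(\Lambda_t-\Lambda_{t-1})/\Lambda_t$ in the refinement loop. The latter terms telescope:

$$\sum_{j\le t}\frac{\Lambda_j-\Lambda_{j-1}}{\Lambda_j}\le\log\frac{\Lambda_t}{\Lambda_0}\le\log(7\tau).$$

There are $3L$ queries per iteration. By (9), the three quantities in (11) are at most $CL^2$, $12L$ and $12HL^2$, respectively. These constants do not depend on $C_\Gamma$, so a large $C_\Gamma$ closes the induction. ∎

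### B.3 Proof of Corollary 1

Generate the trajectory of agent $k$ from independent infinite lists of draws from $P_x$, one list per pair. The $j$-th visit to $x$ uses the $j$-th entry of its list.

For each $x$, the agent draws an independent Poisson number with mean $n_k(x)=T\mu_k(x)/4$. It keeps that many of its first transitions from $x$, or all of them if there are too few. This processing is local, so it preserves privacy. If there are always enough transitions, the retained data coincide with a sample from the model of Section 3.1.

We use Lemma 8 of Li et al. (2021), in the form restated by Woo et al. (2023). If a pair has stationary probability $\mu$ and $T\ge443\,t_{\sf mix}\log(4SA/\delta')/\mu$, then it is visited at least $T\mu/2$ times, except with probability $\delta'/(SA)$. Take $\delta'=\delta/(2K)$. The Poisson number exceeds $T\mu_k(x)/2$ with probability at most $e^{-T\mu_k(x)/12}$. A union bound over the positive entries shows that there are enough transitions with probability at least $1-\delta$.

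Let $\lambda$ attain (1), and put $w_k^2=\rho\lambda_k/(2n_k)$ wherever $n_k>0$. All these $n_k$ are at least $H$, so the weights are feasible. They give $N_{\sf loc}\ge\rho KT\mu_{\sf priv}/8$. Since $\bar n=T\mu_{\max}/4$, the condition on $K$ implies (7), and Theorem 1 applies. ∎

## C Proofs for the lower bounds and the role of heterogeneity

### C.1 Proof of Lemma 3

For a stationary policy $\pi$, put $g(s)=V^\pi(s)-V^\pi(o)$, and let $\bar g\le H$ be its average over $s\ne o$. The Bellman equations are

$$V^\pi(s)/H=1-\gamma p^\pi(s)g(s),\qquad V^\pi(o)/H=\gamma\bar g/(2H)\le1/2.$$

Subtracting them gives

$$g(s)=\frac{1-V^\pi(o)/H}{1/H+\gamma p^\pi(s)}\in[H/6,H].$$

An optimal action therefore minimizes $p(s,a)$, and

$$p^\star(s)=\frac{1-V^\star(s)/H}{\gamma\,(V^\star(s)-V^\star(o))}.$$

Substitute $\widehat V=\max_a\widehat Q$, clipping the values to $[0,H]$ and their difference to $[H/6,H]$. The resulting map is $C/H^2$-Lipschitz, which proves the first claim.

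At each visit to $s$, the policy $\pi$ has an optimality gap of at least $\gamma(H/6)(p^\pi(s)-p^\star(s))$. Its expected discounted time at $s$ before first leaving is $1/(1-\gamma+\gamma p^\pi(s))\ge H/3$. The loss $V^\star(s)-V^\pi(s)$ is the expected discounted sum of the gaps, all of which are nonnegative. Since $\gamma\ge3/4$, the second claim follows. ∎

### C.2 Proof of Lemma 4

Let $1+\psi_D$ be the density of the law of $Z$ given $\mathcal D_k=D$, with respect to the unconditional law of $Z$. Privacy at order two and the joint convexity of chi-square divergence give

$$\mathbb E_Z\psi_D(Z)^2\le e^{2\rho}-1\le7\rho\qquad\text{for every }D.$$

By Bayes' rule and $\mathbb Ef_{k,x}=0$,
$$\mathbb E[f_{k,x}\mid Z=z]=\mathbb E_D[\psi_D(z)f_{k,x}(D)].$$

Apply Bessel's inequality in $D$ for each fixed $z$, and then average over $z$. This gives

$$\sum_x\frac{I_k(x)}{4n_k(x)H\eta^2}\le7\rho.$$

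Minkowski's inequality gives
$$I_k(x)\le7\rho\,(\mathbb E|f_{k,x}|)^2\le28\rho\,n_k(x)^2\eta^2.$$
Each of the two terms in (2) is thus at most $\rho/2$. ∎

### C.3 Proof of Proposition 1

**Untrusted server.** Let $w'$ be feasible for $n'$, and omit any $j$ with $w_j'=0$. Define

$$c_{jk}=\sum_xn_k(x)w'_j(x)^2+H\max_xw'_j(x)^2,\qquad w_k^2=\rho\sum_j\frac{W_{jk}}{c_{jk}}(w'_j)^2.$$

The left side of (2) is subadditive and homogeneous in $w^2$, so $w$ is feasible for $n$. Feasibility of $w'$ says that $\sum_kW_{jk}c_{jk}\le\rho$. By Cauchy–Schwarz, at every pair,

$$\sum_kn_k^2w_k^2=\rho\sum_j(w'_j)^2\sum_k\frac{W_{jk}n_k^2}{c_{jk}}\ge\sum_j(n'_j)^2(w'_j)^2.$$

Hence $N_{\sf loc}(n)\ge N_{\sf loc}(n')$.

**Trusted server.** Let $w$ be feasible for $n$, and put $w'_j=\sum_kW_{jk}n_kw_k/n'_j$, with $0/0=0$. Then

$$\sum_jn'_jw'_j=\sum_kn_kw_k,\qquad n'_j(w'_j)^2\le\sum_kW_{jk}n_kw_k^2,\qquad H(w'_j)^2\le\rho.$$

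The ratio in (4) does not decrease, and the left side of (2) is at most $2\rho$. Dividing $w'$ by $\sqrt2$ makes it feasible and reduces the ratio by a factor of at most two. ∎
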